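# Exact limits on estimating the interventional disparity indirect effect among the exposed from a randomized trial

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interventional disparity indirect effect among the exposed is the change in risk that would follow if exposed subjects were treated as often as unexposed subjects with the same covariates. Because it describes a feasible policy, one might expect a randomized trial to measure it without modelling assumptions. We determine how accurately a trial can do so, including the constant. Suppose there are $d$ covariate strata and $n$ subjects, of whom a fraction $p$ are exposed and randomized. The minimax root mean squared error is asymptotically the solution $r$ of
$$2r\,\frac{n\log(pd)}{d}+\arctan(2r)=\frac{\pi}{4},$$
whenever that solution dominates the parametric rate. No adaptive assignment does better, and for groups of comparable size the order of the error is that of an observational study. We also find the minimax rate for every choice of which nuisance parameters are known. Such knowledge either restores the parametric rate or leaves the rate unchanged. This proves the difference in robustness between the effect among the exposed and the effect in the full population that Rytgaard, Møller and Gerds observed in simulations.

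## 1 Introduction

Let $W$ be covariates, $A$ an exposure that cannot be manipulated, $Z$ an intermediate variable that can, and $Y$ an outcome. Rytgaard, Møller and Gerds (2023) study how the mean outcome of the exposed would change if their $Z$ were drawn from the distribution seen among unexposed subjects with the same covariates. Their estimator is consistent if the distribution of $Z$ is modelled correctly, or if both the exposure propensity and the outcome regression are.

Interventional effects are often preferred to natural effects because they can be tied to a trial (Moreno-Betancur and Carlin, 2018). For an average treatment effect, a trial removes the need for models, since it makes one of the two conditions for double robustness true by design. Here it makes neither condition true. The investigator controls the distribution of $Z$ among the exposed, and perhaps the exposure propensity. But the distribution of $Z$ among the unexposed defines the policy, and it has to be learned. We ask how accurately a trial can then measure the effect.

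We answer this question for covariates with $d$ levels and no smoothness or sparsity. The minimax risk has a closed form throughout the transition from consistent estimation to complete failure. For a fixed exposed fraction, root mean squared error $r<1/2$ requires, and is achieved with,
$$n\sim\frac{\pi/4-\arctan(2r)}{2r}\cdot\frac{d}{\log d}$$
subjects. When a small trial is combined with a large register of unexposed subjects, the number of strata that can be handled grows linearly in the size of the register and only logarithmically in the size of the trial. The same methods settle a question left open in the discussion of Rytgaard et al. (2023), namely how the robustness of their parameter differs from that of the full-population parameter of Micali et al. (2018).

Section 2 gives the setting, and Section 3 the parameters and related work. Section 4 states the results. Section 5 constructs the estimators, Section 6 treats censored outcomes, and Section 7 is a discussion. The longer proofs are in the appendices.

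## 2 Setting and notation

We observe $n$ independent copies of $O=(W,A,Z,Y)$, where $W\in\{1,\dots,d\}$ and $A,Z,Y$ are binary. Write $\mu_w=P(W=w)$, $\bar\pi=P(A=1)$ and
$$\pi_A(w)=P(A=1\mid W=w),\qquad \gamma_a(w)=P(Z=1\mid A=a,W=w),$$
$$Q_z(w)=\mathbb E[Y\mid A=1,Z=z,W=w],\qquad Q=(Q_0,Q_1),\qquad \theta=Q_1-Q_0 .$$
The plain symbol $\pi$ is the usual constant. Fix $\eta\in(0,1/2)$. Constants $C$, and those implied by $\asymp$, depend only on $\eta$ unless we say otherwise. The *risk* of an estimator is its root mean squared error, and estimators may be randomized.

**Example 1 (observational study).** Emergency calls are stratified by caller characteristics, $A$ indicates absence of chest pain, and $Z$ indicates dispatch of an ambulance. Only positivity is assumed. The model $\mathcal M_d$ consists of all laws with $\eta\le\pi_A,\gamma_1\le1-\eta$.

**Example 2 (trial with a register).** Low-income patients are randomized to treatment, and a register records the usual treatment of high-income patients. We grant the favourable case in which both groups have the same covariate distribution. The model $\mathcal T_d$ consists of all laws with $\pi_A\equiv p$ and a given $\gamma_1$. Both $p\in(0,1/2]$ and $\gamma_1:\{1,\dots,d\}\to[\eta,1-\eta]$ are known.

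In both models $\mu$, $\gamma_0$ and $Q$ are unrestricted.

## 3 Target parameter

The effect among the exposed and, up to sign, the full-population effect of Micali et al. (2018) are
$$\Psi=\mathbb E\big[\theta(W)\{\gamma_0(W)-\gamma_1(W)\}\mid A=1\big],\qquad \Psi^{\rm all}=\mathbb E\big[\theta(W)\{\gamma_0(W)-\gamma_1(W)\}\big].$$
We also use $\Psi_0=\mathbb E[Q_0(W)+\gamma_0(W)\theta(W)\mid A=1]=\Psi+\mathbb E[Y\mid A=1]$, the mean outcome of the exposed under the policy.

### 3.1 Experiments in a counterfactual framework

Let $Y^z$ be the outcome when $Z$ is set to $z$. Assume $Y=Y^Z$ and $Y^z\perp Z\mid(A,W)$, so that $\Psi$ has its interventional interpretation (Rytgaard et al., 2023, Lemma 1).

The *ideal experiment* reveals $(W,A,Z,Y^0,Y^1)$ for each of the $n$ subjects. Any experiment that intervenes on $Z$ in these subjects can be simulated from it. This includes response-adaptive designs, and designs that inspect all $n$ covariate values before enrolling matched pairs.

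Let $R^{\rm trial}$ be the minimax risk for $\Psi$ over $\mathcal T_d$. Let $R^{\rm ideal}\le R^{\rm trial}$ be the minimax risk in the ideal experiment, over counterfactual laws as above whose observed law belongs to $\mathcal T_d$.

### 3.2 Results in related literature

The closest work concerns the average treatment effect with an *unknown* propensity score. For $d\lesssim n\log n$, Zeng et al. (2024) prove a lower bound of order $n^{-1/2}+d/(n\log n)$, and Tan and Syrgkanis (2026) report a matching upper bound. These results do not determine the constant, and the second term disappears under randomization. Robins and Ritov (1997) gave the qualitative form of that contrast. For the present parameter the second term survives randomization, and we compute it exactly.

Sufficient conditions for robustness are given by Tchetgen Tchetgen and Shpitser (2012) for the mediation functional underlying $\Psi^{\rm all}$. Fulcher et al. (2020) give them for a functional equal to $-\bar\pi\Psi$. Our contribution on robustness is necessity, with sharp rates.

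The proofs draw on several earlier ideas. Bias reduction by approximation, paired with nearly indistinguishable Poisson mixtures, comes from large-alphabet estimation (Jiao et al., 2015; Wu and Yang, 2016). Polyanskiy and Wu (2019) develop this duality with complex analysis, and Cai and Low (2011) obtain a sharp constant from approximation theory in a Gaussian model. Second-order U-statistics, and perturbations of two nuisance parameters by a common random sign, follow Robins et al. (2008, 2009). Extremal functions of the form $\cos\sqrt{x+\beta^2}$ and the associated interpolation formulas are classical tools for entire functions of exponential type (see Boas, 1954). We prove the versions that we need.

## 4 Statistical estimation problem

For $s\ge0$, let $\rho(s)\in(0,1/2]$ be the unique solution $r$ of
$$2rs+\arctan(2r)=\pi/4 .$$
The function $\rho$ is continuous and strictly decreasing. It satisfies $\rho(0)=1/2$ and $\rho(s)\sim\pi/(8s)$ as $s\to\infty$, so $\rho(s)\asymp1/(1+s)$.

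**Theorem 4.1 (Exact risk of a trial).** *Let $d$, $p$ and $\gamma_1$ depend on $n$ in any way such that $np\to\infty$, and put $\ell=\log(e+pd)$. Then both $R^{\rm trial}$ and $R^{\rm ideal}$ equal*
$$(1+o(1))\,\rho\Big(\frac{n\ell}{d}\Big)+O\big((np)^{-1/2}\big),$$
*and both are at least $C^{-1}(np)^{-1/2}$ for large $n$.*

*Proof.* See Appendix C. $\square$

**Corollary (Sample size).**

*(a) For fixed $p$ and $r\in(0,1/2)$, the smallest $n$ with $R^{\rm trial}\le r$ is*
$$(1+o(1))\,\frac{\pi/4-\arctan(2r)}{2r}\cdot\frac d{\log d}\qquad(d\to\infty).$$

*(b) If the expected trial size $n_1=np$ tends to infinity, then $R^{\rm trial}\to0$ if and only if $d=o(n\log n_1)$.*

*Proof.* Part (a) follows because the minimax risk is nonincreasing in $n$ and $\rho$ is strictly decreasing. For (b), put $t=d/n$. The risk vanishes if and only if $t/\log(e+n_1t)\to0$. This expression increases in $t$, and at $t=\varepsilon\log n_1$ it tends to $\varepsilon$. $\square$

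We next allow the statistician to know any collection $S\subseteq\{\pi_A,\gamma_0,\gamma_1,Q\}$ of nuisance parameters. Let $R_S$ and $R_S^{\rm all}$ be the minimax risks for $\Psi$ and $\Psi^{\rm all}$ over $\mathcal M_d$ when the estimator is given the true functions in $S$.

**Theorem 4.2 (Complete list of robustness properties).** *For all $n\ge1$ and $d\ge2$:*

*(a) $R_S\asymp n^{-1/2}$ if $S$ contains $\{\gamma_0,\gamma_1\}$, $\{\pi_A,Q\}$ or $\{\gamma_0,Q\}$.*

*(b) $R^{\rm all}_S\asymp n^{-1/2}$ if $S$ contains $\{\pi_A,Q\}$, $\{\gamma_0,\gamma_1,\pi_A\}$ or $\{\gamma_0,\gamma_1,Q\}$.*

*(c) In every other case, including $S=\emptyset$, the respective risk is*
$$\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac{d}{n\log d}\Big\}.$$

*Proof.* See Appendix D. $\square$

For fixed $p$, the two theorems show that the ideal experiment improves on an observational study by at most a constant factor.

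The first two sets in (a) are the conditions of Rytgaard et al. (2023, Theorem 4.2), and the third can be read from their remainder formula. Since $d$ is arbitrary, part (c) shows that no other collection of these nuisance parameters ensures uniform consistency for any estimator. In particular, knowing the distribution of $Z$ suffices among the exposed, but does not even improve the rate in the full population. This is the discrepancy seen in their simulations when the exposure and outcome models are both misspecified.

## 5 Estimation procedure

In a trial, a stratum with at least two subjects yields an unbiased estimate of the product $(\gamma_0-\frac12)\theta$. A stratum with one subject does not. We compensate for the uninformative strata through the weights given to the others.

### 5.1 Stratum weights

For $0<\beta<\pi/2$, define
$$\kappa_\beta=\beta\cot\Big(\frac\pi4-\frac\beta2\Big)=\frac{\beta\cos\beta}{1-\sin\beta},\qquad a_\beta=\frac{2\beta^2}{\beta+\cos\beta},\qquad b_\beta=\frac{1-\sin\beta}{\beta+\cos\beta}.$$
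The map $\beta\mapsto\kappa_\beta$ increases continuously from $0$ to $\infty$. Substitution gives
$$b_\beta(\beta^2+\kappa_\beta^2)=a_\beta,\qquad a_\beta+2\kappa_\beta b_\beta=2\beta,\qquad \rho(\kappa_\beta/2)=\frac{\beta}{2\kappa_\beta}.\tag{5.1}$$
With $u=\sqrt{x+\beta^2}$, put
$$F_\beta(x)=b_\beta\{(u^2-\kappa_\beta^2)\cos u+2\kappa_\beta u\sin u\}.$$
At the endpoint, put $F_{\pi/2}(x)=-\pi\cos\sqrt{x+\pi^2/4}$, $a_{\pi/2}=\pi$ and $b_{\pi/2}=0$.

**Lemma 1.** *For $0<\beta\le\pi/2$, the function $F_\beta$ is entire, $F_\beta(0)=0$, $F_\beta'(0)=1$, and*
$$|F_\beta(x)|\le a_\beta+b_\beta x\quad(x\ge0),\qquad |F_\beta(x)|\le C(1+|x|)e^{|\operatorname{Im}\sqrt x|}\quad(x\in\mathbb C),$$
*with $C$ absolute. Moreover, $|F_{\pi/2}(x)|\le x$ for $x\ge0$.*

*Proof.* See Appendix A.1. $\square$

Given $L\ge1$ and $0<\delta\le1/2$, define $f$ and the numbers $c_k$ by
$$f(\lambda)=e^{-\delta\lambda}\frac{F_\beta(L\lambda)}{L}=e^{-\lambda}\sum_{k\ge0}c_k\frac{\lambda^k}{k!}.\tag{5.2}$$
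Then $c_0=0$, $c_1=1$, and $\mathbb E\,c_K=f(\lambda)$ when $K$ is Poisson with mean $\lambda$.

**Lemma 2.** *For $k\ge1$, we have $|c_k|\le Ck^{3/2}\exp\{-\delta k+L/(8(1-\delta))\}$, with $C$ absolute.*

*Proof.* See Appendix A.2. $\square$

### 5.2 Estimation in the trial

Put $s_n=n\ell/d$ and choose
$$\kappa_\beta=2s_n,\qquad \delta=\min\{1/2,\ell^{-1/2}\},\qquad L=4(1-\delta)^2\ell .$$
Draw $N$ from the Poisson distribution with mean $n'=n-n^{2/3}$ and use the first $N$ subjects. If $N>n$, report zero. Define
$$G_i=\frac{1-A_i}{1-p}\Big(Z_i-\frac12\Big),\qquad H_i=\frac{A_i}{p}\,\frac{\{Z_i-\gamma_1(W_i)\}Y_i}{\gamma_1(W_i)\{1-\gamma_1(W_i)\}} .$$
Their conditional means given $W_i$ are $\gamma_0(W_i)-\frac12$ and $\theta(W_i)$.

Let $K_w$ be the number of subjects in stratum $w$. Let $U_w$ be the average of $G_iH_j$ over ordered pairs $i\ne j$ in that stratum. The estimator is
$$\hat\psi=\frac1{n'}\sum_{w:K_w\ge2}(K_w-c_{K_w})U_w+\frac1{n'}\sum_{i\le N}\Big\{\frac12-\gamma_1(W_i)\Big\}H_i,\tag{5.3}$$
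truncated to $[-1,1]$. In the regime $s_n\to0$, the first sum is omitted.

### 5.3 Estimation in the observational study

Both $\bar\pi\Psi$ and $\Psi^{\rm all}$ are signed sums of four terms of the form
$$\sum_w\mu_w\alpha_1(w)\alpha_2(w)\alpha_3(w),\qquad \alpha_1\in\{\pi_A,1\},\quad\alpha_2=\gamma_a,\quad\alpha_3=Q_z.\tag{5.4}$$
In (5.2), take $\beta=\pi/2$, $\delta=1/2$ and $L=1+\frac12\log d$. Put $\tilde c_k=c_{k+1}/(k+1)$, so that $\tilde c_0=1$.

Form three disjoint subsamples with independent Poisson sizes of mean $n'=n/6$, reporting zero if their total exceeds $n$. In stratum $w$, compute:

1. from the first subsample, the number $N_w$ of exposed subjects, or of all subjects if $\alpha_1=1$;
2. from the second, the average $\bar\alpha_{2w}$ of $Z$ over the $K_{2w}$ subjects with $A=a$;
3. from the third, the average $\bar\alpha_{3w}$ of $Y$ over the $K_{3w}$ subjects with $(A,Z)=(1,z)$.

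Set $\hat\alpha_{iw}=(1-\tilde c_{K_{iw}})\bar\alpha_{iw}$, which is zero when $K_{iw}=0$. Estimate (5.4) by $\sum_wN_w\hat\alpha_{2w}\hat\alpha_{3w}/n'$, truncated to $[0,1]$. To pass from $\bar\pi\Psi$ to $\Psi$, divide by $\max\{\eta,n^{-1}\sum_iA_i\}$.

## 6 Extension to event history settings

Let $T$ be an event time with cause $\Delta\geq1$. Let $T^c$ be a censoring time, independent of $(T,\Delta)$ given $(W,A,Z)$. In place of $Y$ we observe $\tilde T=\min(T,T^c)$ and $\tilde\Delta=\Delta\,1\{T\le T^c\}$. For a horizon $\tau$, redefine
$$Q_z(w)=P(T\le\tau,\Delta=1\mid A=1,Z=z,W=w).$$

**Theorem 6.1.** *Suppose that the conditional law of $(T,\Delta)$ is unrestricted, and that the censoring survival function $S^c$ is known and satisfies $S^c(\tau-\mid Z,A,W)\ge\eta$. Then Theorem 4.2 and the statements about $R^{\rm trial}$ in Theorem 4.1 remain true, with the same $\rho$.*

*Proof.* For the upper bounds, replace $Y$ by $1\{\tilde T\le\tau,\tilde\Delta=1\}/S^c(\tilde T-\mid Z,A,W)$. This variable lies in $[0,1/\eta]$ and has conditional mean $Q_Z(W)\in[0,1]$ among the exposed. The upper-bound proofs use nothing else about $Y$.

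For the lower bounds, take $\Delta=1$ and $T=(2-Y)\tau$. The censored data can then be simulated from the binary data. $\square$

## 7 Discussion

The least favourable laws explain why randomization does not remove the difficulty. Under them, $W$ determines both the treatment of the unexposed and the counterfactual outcomes of the exposed. The effect depends on how these two quantities are paired, and a subject who is alone in a stratum reveals only one of them. Thus the missing joint information that prevents identification of natural effects (Robins and Richardson, 2011) reappears as a sample size requirement for interventional effects.

The obstacle also depends on the stratum sizes being unknown. If a census supplies $\mu$, the weight $K_w-c_{K_w}$ in (5.3) can be replaced by $K_w(K_w-1)/(n'\mu_w)$. This weight has mean $n'\mu_w$ and removes the bias under Poisson sampling. Zeng et al. (2024) use a known covariate distribution in a similar way for a variance-weighted effect.

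The results are worst-case statements. They are compatible with the efficiency of targeted estimators when the nuisance parameters have enough structure to be estimated well. The relative error in Theorem 4.1 is controlled only as $\log(pd)$ grows, so the formula is an asymptotic guide to study size. We have not determined the constants in Theorem 4.2 or treated unknown censoring.

## Appendix A: The extremal function and its dual distribution

We drop the subscript $\beta$ when it is fixed. Since $2(\operatorname{Im}\sqrt x)^2=|x|-\operatorname{Re}x$, the relation $u^2=x+\beta^2$ implies
$$(\operatorname{Im}u)^2\le(\operatorname{Im}\sqrt x)^2\le(\operatorname{Im}u)^2+\beta^2.\tag{A.1}$$

### A.1 Proof of Lemma 1

The function $F$ is even and entire in $u$, hence entire in $x$. Let $\beta<\pi/2$ and put $\varphi(u)=u+2\arctan(u/\kappa)$. For real $u$,
$$(\kappa+iu)^2e^{iu}=(u^2+\kappa^2)e^{i\varphi(u)} .$$
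Taking real parts and using (5.1) gives
$$F(x)=-(a+bx)\cos\varphi(u),\qquad x\ge0.\tag{A.2}$$
This proves the bound on the half-line. We have $\varphi(\beta)=\pi/2$ and $\varphi'(\beta)=1+\cos\beta/\beta$. Hence $F(0)=0$ and $F'(0)=a\varphi'(\beta)/(2\beta)=1$.

The coefficients $b$, $b\kappa$ and $b\kappa^2$ are bounded uniformly in $\beta$, since $b\le1$ and $b\kappa^2\le a\le5$. The complex bound now follows from (A.1).

For $\beta=\pi/2$, the claims follow from (A.1) and $F'(x)=\pi\sin(u)/(2u)$. This derivative equals one at zero and is at most one in absolute value for $x\ge0$. $\square$

### A.2 Proof of Lemma 2

On the circle $|\lambda|=k$, put $v=|\operatorname{Im}\sqrt\lambda|$, so that $\operatorname{Re}\lambda=k-2v^2$. Lemma 1 gives
$$|e^\lambda f(\lambda)|\le Ck\exp\{(1-\delta)(k-2v^2)+\sqrt L\,v\}\le Ck\exp\Big\{(1-\delta)k+\frac{L}{8(1-\delta)}\Big\}.$$
Apply Cauchy's estimate and $k!\le e\sqrt k\,(k/e)^k$. $\square$

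### A.3 A least favourable distribution of stratum sizes

Write $\mathrm{Po}_j(\lambda)=e^{-\lambda}\lambda^j/j!$.

**Lemma 3.** *Fix $0<\beta<\pi/2$. There are random variables $X>0$ and $\xi\in\{-1,1\}$ with*
$$\mathbb EX=2\kappa,\qquad\mathbb E[\xi X]=2\beta,$$
*such that, for all $L\ge100$ and $j\ge2$,*
$$\big|\mathbb E[\xi\,\mathrm{Po}_j(X/L)]\big|\le C_\beta Le^{-L/8}\,\mathbb E[\mathrm{Po}_j(X/L)].\tag{A.3}$$

*Proof.* Constants in this proof may depend on $\beta$.

*Step 1: the support.* Define the entire function
$$B(x)=\frac{(\kappa^2-u^2)\sin u+2\kappa u\cos u}{u}=\frac{(\kappa+iu)^2e^{iu}-(\kappa-iu)^2e^{-iu}}{2iu}.$$
If $\operatorname{Im}u>0$, then $|\kappa-iu|\ge\max\{|\kappa+iu|,|u|\}$. Together with symmetry in $u$, this gives
$$|B(x)|\ge|u|\sinh|\operatorname{Im}u|.\tag{A.4}$$
For real $u\ne0$ we have $B=(u^2+\kappa^2)\sin\varphi(u)/u$, and at $u=0$ we have $B=\kappa^2+2\kappa$. The zeros of $B$ are therefore $x_k=u_k^2-\beta^2$, $k\ge1$, where $\varphi(u_k)=k\pi$. They satisfy $u_k>\beta$ and $(k-1)\pi<u_k<k\pi$. Moreover,
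$$B'(x_k)=(-1)^k\,\frac{u_k^2+\kappa^2+2\kappa}{2u_k^2},\qquad B(0)=\frac{\beta^2+\kappa^2}{\beta}.$$

Put $\omega_k=-B(0)/\{x_k^2B'(x_k)\}$. This number has sign $(-1)^{k+1}$, and $|\omega_k|\asymp x_k^{-2}\asymp k^{-4}$. Let $\Omega=\sum_k|\omega_k|$, and let
$$(X,\xi)=(x_k,(-1)^{k+1})\quad\text{with probability }|\omega_k|/\Omega .$$
Then $\mathbb EX<\infty$.

*Step 2: a residue identity.* Let $y\ge1$ and $M=(m+\frac12)\pi$, with $m$ a large integer. The polygonal path $-iy,\ M-iy,\ M+iy,\ iy$ in the $u$-plane maps to a simple closed curve $\mathcal C$ in the $x$-plane. On this curve,
$$|B(x)|\ge\tfrac14|u|e^{|\operatorname{Im}u|}.\tag{A.5}$$
On the horizontal sides this follows from (A.4). On the vertical side it follows, for large $m$, from $|\sin u|=\cosh(\operatorname{Im}u)\ge|\cos u|$.

For entire $J$ with $J(0)=0$, the residue theorem gives
$$J'(0)-\sum_{u_k<M}\omega_kJ(x_k)=\frac{B(0)}{2\pi i}\oint_{\mathcal C}\frac{J(x)}{x^2B(x)}\,dx.\tag{A.6}$$

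*Step 3: the two moments.* Suppose $|J(x)|\le C(1+|x|)e^{|\operatorname{Im}\sqrt x|}$, and take $y=M\to\infty$. By (A.1), (A.5) and $dx=2u\,du$, the integral in (A.6) is $O(1/M)$. Thus $J'(0)=\sum_k\omega_kJ(x_k)$.

Apply this to $J(x)=x$. Apply it also to $J=F_\beta$, for which (A.2) gives $F_\beta(x_k)=(-1)^{k+1}(a_\beta+b_\beta x_k)$. We obtain
$$\mathbb E[\xi X]=1/\Omega=a_\beta+b_\beta\,\mathbb EX .$$
Taking $J=F_t$ gives $1/\Omega\le a_t+b_t\,\mathbb EX$ for every $t\in(0,\pi/2)$. The right side is therefore minimized at $t=\beta$, and so
$$a'_\beta+b'_\beta\,\mathbb EX=0,$$
where primes denote derivatives in $\beta$. Differentiation gives $b'_\beta<0$ and $a'_\beta+2\kappa b'_\beta=0$. Hence $\mathbb EX=2\kappa$, and (5.1) gives $\mathbb E[\xi X]=2\beta$.

*Step 4: the Poisson probabilities.* Stirling's formula and the inequalities
$$(\sqrt\lambda-\sqrt j)^2\le\lambda-j-j\log(\lambda/j)\le(\lambda-j)^2/\lambda$$
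show that
$$\mathrm{Po}_j(\lambda)\le(j+1)^{-1/2}e^{-(\sqrt\lambda-\sqrt j)^2}\qquad(j\ge0,\ \lambda\geq0).\tag{A.7}$$
They also show that $\mathrm{Po}_j(\lambda)\ge C^{-1}j^{-1/2}$ when $j\ge2$ and $|\sqrt\lambda-\sqrt j|\le1/2$.

Use (A.6) with $J(x)=\mathrm{Po}_j(x/L)$ and $y=L/4$, and let $M\to\infty$. Here $J(0)=J'(0)=0$. The contribution of the vertical side vanishes because of the factor $e^{-x/L}$. On the horizontal sides $u=v\pm iy$, (A.1) gives
$$\Big|\frac{J(x)}{x^2}\Big|=\frac{\mathrm{Po}_{j-2}(|x|/L)}{L^2j(j-1)}\,e^{(|x|-\operatorname{Re}x)/L}\le\frac{Ce^{2y^2/L}}{L^2j^2}\,\mathrm{Po}_{j-2}(|x|/L).$$
On these sides $\big||x|^{1/2}-v\big|\le y+\beta$. Therefore (A.7) yields
$$\int_0^\infty\mathrm{Po}_{j-2}(|x|/L)\,dv\le\frac{2(y+\beta)+\sqrt{\pi L}}{\sqrt{j-1}}\le CLj^{-1/2}.$$
Combining this with (A.5) and $2y^2/L-y=-L/8$, we get
$$\Big|\sum_k\omega_k\mathrm{Po}_j(x_k/L)\Big|\le CL^{-1}j^{-5/2}e^{-L/8}.$$

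Finally, choose $k$ with $(k-1)\pi<\sqrt{jL}\le k\pi$. Then $|\sqrt{x_k/L}-\sqrt j|\le3\pi/(2\sqrt L)\le1/2$. This single term gives
$$\sum_k|\omega_k|\mathrm{Po}_j(x_k/L)\ge C^{-1}(jL)^{-2}j^{-1/2}.$$
Dividing the last two displays proves (A.3). $\square$

## Appendix B: A general lower bound

Suppose each subject supplies $W$ and a variable $V$ with finitely many values. Let $P^{\xi,\varepsilon}$, for $\xi,\varepsilon\in\{-1,1\}$, be four laws for $V$. Consider the model in which $\mu$ is arbitrary and each conditional law $P_w$ of $V$ is one of these four. The target is
$$\Phi=\sum_w\mu_w\phi(P_w).$$
The four laws may depend on $n$, but the four values of $\phi$ do not. Put $M_j^\xi=\frac12\sum_\varepsilon(P^{\xi,\varepsilon})^{\otimes j}$.

**Lemma 4.** *Assume that*

1. *$M_1^{+}=M_1^{-}$;*
2. *$\frac12\sum_\varepsilon\phi(P^{\xi,\varepsilon})=\phi_0+\xi g$, with $g\ne0$;*
3. *$\mathrm{TV}(M_j^+,M_j^-)\le jq$ for all $j$, where $0<q\le1$.*

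*If $n\to\infty$ and $qd\to\infty$, then the minimax risk for $\Phi$ is at least $(2|g|-o(1))\,\rho(n\ell/d)$, where $\ell=\log(e+qd)$.*

*Proof.* By passing to subsequences, assume $s_n=n\ell/d\to s\in[0,\infty]$. Fix $\beta\in(0,\pi/2)$, requiring $\kappa_\beta>2s$ if $s<\infty$. Put $L=4\ell+4\sqrt\ell$.

*Two priors.* For $w<d$, draw independent copies $(X_w,\xi_w)$ from Lemma 3 and independent uniform signs $\varepsilon_w$. Under hypothesis $h\in\{-1,1\}$, set
$$\lambda_w=X_w/L,\qquad P_w=P^{h\xi_w,\varepsilon_w}.$$
Set $P_d=P^{+,+}$. Let $\lambda_d=0$ if $s<\infty$, and $\lambda_d=n+n^{2/3}$ otherwise. Finally, let $\Lambda=\sum_w\lambda_w$ and $\mu_w=\lambda_w/\Lambda$.

*The priors are indistinguishable.* First let stratum $w$ supply a Poisson number of subjects with mean $\lambda_w$. Under either hypothesis, the strata are then independent. Write
$$m_j=\mathbb E[\mathrm{Po}_j(X/L)],\qquad m_j^*=\mathbb E[\xi\,\mathrm{Po}_j(X/L)].$$
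The law of the data in a stratum $w<d$, restricted to the event that it contains $j$ subjects, is
$$m_j\,\frac{M_j^++M_j^-}2+h\,m_j^*\,\frac{M_j^+-M_j^-}2 .$$
The second term vanishes for $j\le1$. Since $|M_j^+-M_j^-|\le M_j^++M_j^-$ pointwise, the chi-squared divergence of this law from its average over $h$ is at most
$$\sum_{j\ge2}\frac{(m_j^*)^2}{m_j}\,\mathrm{TV}(M_j^+,M_j^-)\le C_\beta L^2e^{-L/4}\,q\sum_jjm_j\le C_\beta\,qLe^{-L/4}.$$
Here we used (A.3) and $\sum_jjm_j=2\kappa/L$. Multiplied by $d$, the bound is at most $C_\beta Le^{-\sqrt\ell}\to0$. By tensorization, the total variation distance between the two Poisson experiments tends to zero.

The law of large numbers gives
$$\sum_{w<d}\lambda_w=(1+o_P(1))\,\frac{n\kappa}{2s_n}.$$
By the choice of $\beta$ and $\lambda_d$, the total Poisson count is at least $n$ with probability tending to one. Given the parameters and the total count, the randomly ordered subjects are an independent sample from $(\mu_w,P_w)_w$. Keeping the first $n$ shows that the two mixtures for sample size $n$ also have total variation distance tending to zero.

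*The targets are separated.* By Lemma 3, $\mathbb E[X_w\phi(P_w)]=2\kappa\phi_0+2h\beta g$. If $s<\infty$, it follows that
$$\Phi\ \xrightarrow{P}\ \phi_0+hg\beta/\kappa .$$
If $s=\infty$, then $\Lambda/n\to1$ in probability, and
$$\frac{nL}d\{\Phi-\phi(P^{+,+})\}\ \xrightarrow{P}\ 2\kappa\{\phi_0-\phi(P^{+,+})\}+2hg\beta .$$

In either case, call the two limits $t_\pm$ and put $D=|t_+-t_-|$. Every real $t$ satisfies
$$\min(|t-t_+|,D)+\min(|t-t_-|,D)\ge D .$$
This loss is bounded and the mixtures are asymptotically indistinguishable. Hence every estimator of the normalized target has mean absolute error at least $D/2-o(1)$ under one of the priors. Its maximal risk is no smaller.

For $s<\infty$, this gives the bound $|g|\beta/\kappa=2|g|\rho(\kappa/2)$, and we let $\kappa\downarrow2s$. For $s=\infty$, it gives $(1-o(1))|g|\beta/(2s_n)$. We then let $\beta\uparrow\pi/2$ and use $\rho(s_n)\sim\pi/(8s_n)$. $\square$

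## Appendix C: Proof of Theorem 4.1

### C.1 Upper bound

We may analyze (5.3) without truncation and with an infinite supply of subjects. Truncation cannot increase the error, and $P(N>n)\le\exp(-n^{1/3}/2)$. The strata are then independent, and $K_w$ is Poisson with mean $\lambda_w=n'\mu_w$.

*Bias.* Put $t_w=\{\gamma_0(w)-\frac12\}\theta(w)$, so that $|t_w|\le1/2$. Define $U_w=t_w$ when $K_w\le1$. This does not change the estimator, because $k-c_k=0$ for $k\le1$. Now $\mathbb E[U_w\mid K_w]=t_w$, and hence
$$\mathbb E[(K_w-c_{K_w})U_w]=\{\lambda_w-f(\lambda_w)\}t_w .$$
The second term of (5.3) has mean $\Psi-\sum_w\mu_wt_w$. Lemma 1, (5.1) and $\kappa_\beta=2s_n$ therefore give
$$|\mathbb E\hat\psi-\Psi|\le\frac12\Big(\frac{a_\beta d}{Ln'}+b_\beta\Big)\le\frac{n}{n'(1-\delta)^2}\,\rho(s_n).\tag{C.1}$$

*Variance.* We have $|G_i|\le1$ and $\mathbb E[H_i^2\mid W_i]\le C/p$. The variance of a symmetric U-statistic of order two on $k\ge2$ observations is at most $2/k$ times the second moment of its kernel (Hoeffding, 1948). Applying this to the symmetrized kernel gives
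$$\operatorname{Var}(K_wU_w)\le C\lambda_w/p,\qquad\mathbb E[(c_{K_w}U_w)^2]\le C\max_kc_k^2/p .$$
Lemma 2 gives $\max_kc_k^2\le C\delta^{-3}e^{(1-\delta)\ell}$. The second term of (5.3) has variance at most $C/(np)$. Consequently,
$$\operatorname{Var}\hat\psi\le\frac C{np}+C\delta^{-3}e^{-\delta\ell}\,\frac{d(e+pd)}{pn^2}\le\frac C{np}+\frac{C\delta^{-3}\ell^2e^{-\delta\ell}}{s_n^2}.\tag{C.2}$$
The last step uses $d/(pn^2)\le(np)^{-2}+(d/n)^2$ and the boundedness of $\delta^{-3}e^{-\delta\ell}$.

By passing to subsequences, it suffices to consider three cases.

- If $\ell$ is bounded, then $1/s_n=O(1/(np))$, and the risk is $O((np)^{-1/2})$.
- If $\ell\to\infty$ and $s_n$ is bounded away from zero, then (C.1) is $(1+o(1))\rho(s_n)$. The last term of (C.2) is $o(\rho(s_n)^2)$.
- If $s_n\to0$, the first sum in (5.3) is omitted. The bias is at most $1/2=(1+o(1))\rho(s_n)$, and the variance is at most $C/(np)$.

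### C.2 Lower bound

Throughout, set $Y^0=Y^1=0$ among the unexposed.

For the parametric bound, put all mass on one stratum and choose $\gamma_0\in\{0,1\}$ with $|\gamma_0-\gamma_1|\ge1/2$. Among the exposed, let $Y^0=0$ and let $Y^1$ be Bernoulli with mean $\frac12\pm\frac14(np)^{-1/2}$, independent of $Z$. The two samples have bounded Kullback–Leibler divergence. Le Cam's two-point bound gives $R^{\rm ideal}\ge C^{-1}(np)^{-1/2}$. This completes the proof along subsequences on which $pd$ is bounded.

Now let $pd\to\infty$. Adding $(np)^{-1}\sum_iA_iY_i$ to an estimator of $\Psi$ gives an estimator of $\Psi_0$, with risk larger by at most $(np)^{-1/2}$. It therefore suffices to bound the risk for $\Psi_0$.

Define four conditional laws by $\pi_A=p$, $\gamma_0=(1+\varepsilon)/2$ and, among the exposed,
$$Y^0=\frac{1-\xi\varepsilon}2,\qquad Y^1=\frac{1+\xi\varepsilon}2 .$$
Let $V=(A,Z)$ for an unexposed subject and $V=(A,Y^0,Y^1)$ for an exposed subject. The ideal data can be simulated from $(W,V)$, since $\gamma_1$ is known.

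We check the conditions of Lemma 4. One subject reveals either $\varepsilon$ or $\xi\varepsilon$, and each is a uniform sign, so condition 1 holds. Since $\phi=Q_0+\gamma_0\theta=(1+\xi)/2$, condition 2 holds with $g=1/2$. The measures $M_j^+$ and $M_j^-$ agree on the event that all $j$ subjects are unexposed, so condition 3 holds with $q=p$. The lemma gives the lower bound $(1-o(1))\rho(s_n)$. $\square$

## Appendix D: Proof of Theorem 4.2

### D.1 Parametric rates

We suppress the argument $W$. For the three sets in (a), we have $\bar\pi\Psi=\mathbb E[D-AY]$, with $D$ equal, respectively, to
$$AY\Big\{\frac{Z\gamma_0}{\gamma_1}+\frac{(1-Z)(1-\gamma_0)}{1-\gamma_1}\Big\},\qquad\frac{(1-A)\pi_A}{1-\pi_A}\,Q_Z,\qquad A(Q_0+\gamma_0\theta).$$
For the three sets in (b), $\Psi^{\rm all}$ is the expectation of, respectively,
$$\theta Z\Big(\frac{1-A}{1-\pi_A}-\frac A{\pi_A}\Big),\qquad\frac{(\gamma_0-\gamma_1)A(Z-\gamma_1)Y}{\pi_A\gamma_1(1-\gamma_1)},\qquad\theta(\gamma_0-\gamma_1).$$
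All these variables are bounded, and $\bar\pi\ge\eta$. Sample means therefore give risk at most $Cn^{-1/2}$.

For the converse, fix all four nuisance parameters, with $\pi_A=\gamma_1=1/2$. Let $\theta(\gamma_0-\gamma_1)$ equal $0$ in stratum 1 and $1/2$ in stratum 2. Take $\mu_1=1-\mu_2=\frac12\pm\frac14n^{-1/2}$. The two-point bound gives risk at least $C^{-1}n^{-1/2}$ for both parameters and every $S$.

### D.2 Upper bound with nothing known

We analyze the estimator of (5.4). The three subsamples together exceed $n$ with probability at most $e^{-n/8}$, so we may again assume an infinite supply of subjects.

Fix a stratum and put $\lambda=n'\mu_w$. For $i=2,3$, the count $K_i$ is Poisson with mean $\lambda_i\in[\eta^2\lambda,\lambda]$. By (5.2) and Lemma 1,
$$\mathbb E\hat\alpha_i=\alpha_i\Big\{1-\frac{f(\lambda_i)}{\lambda_i}\Big\},\qquad\Big|\frac{f(\lambda_i)}{\lambda_i}\Big|\le\min\Big\{1,\frac{\pi}{L\lambda_i}\Big\}.$$
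The subsamples are independent, so $\mathbb E[N_w\hat\alpha_2\hat\alpha_3]$ differs from $\lambda\alpha_1\alpha_2\alpha_3$ by at most $C/L$. The total bias is at most $Cd/(nL)$.

Lemma 2 gives $\tilde c_k^2\le Ce^{L/2-k/2}$. Setting $\bar\alpha_i=\alpha_i$ when $K_i=0$ leaves $\hat\alpha_i$ unchanged, and shows that
$$\mathbb E(\hat\alpha_i-\alpha_i)^2\le\frac C{1+\lambda}+Ce^{L/2-\eta^2\lambda/3}.$$
By independence,
$$\mathbb E(\hat\alpha_2\hat\alpha_3-\alpha_2\alpha_3)^2\le\frac C{1+\lambda}+Ce^{L-\eta^2\lambda/3}.$$
Since $\operatorname{Var}N_w\le\lambda$ and $\mathbb EN_w^2\le\lambda(1+\lambda)$, we obtain
$$\operatorname{Var}(N_w\hat\alpha_2\hat\alpha_3)\le C(\lambda+e^L).$$
As $e^L=e\sqrt d$, the total variance is at most $C(n^{-1}+d^{3/2}n^{-2})$. Finally, $d^{3/2}\le Cd^2/\log^2d$ and the estimator is bounded. This proves the upper bound in (c).

### D.3 Lower bounds

The sets in (a) are exactly the minimal sets that meet each of the pairs
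$$\{\gamma_0,Q\},\qquad\{\gamma_1,Q\},\qquad\{\pi_A,\gamma_0\}.$$
The sets in (b) are the minimal sets that meet these three pairs and also $\{\pi_A,\gamma_1\}$ and $\{\pi_A,Q\}$. In case (c), one of the relevant pairs is therefore disjoint from $S$. For each pair, we give four laws in which the other two nuisance parameters are constant, so that knowing them provides no information.

Put $\zeta=\frac12-\eta$ and
$$v=\frac12+\zeta\varepsilon,\qquad y=\frac12+\frac{\xi\varepsilon\eta\zeta}{v}.$$
Both lie in $[\eta,1-\eta]$. The averages of $v$ and $vy$ over $\varepsilon$ are $1/2$ and $1/4$. The average of $y$ is
$$\frac12-\frac{\xi\zeta^2}{1-\eta},$$
which depends on $\xi$. Set $Y=0$ among the unexposed, and define $P^{\xi,\varepsilon}$ by the following table.

| Unknown pair | $\pi_A$ | $\gamma_0$ | $\gamma_1$ | $(Q_0,Q_1)$ | $\theta(\gamma_0-\gamma_1)$ |
|---|---|---|---|---|---|
| $\gamma_0,Q$ | $\frac12$ | $\frac{1+\varepsilon}2$ | $\frac12$ | $\big(\frac{1-\xi\varepsilon}2,\frac{1+\xi\varepsilon}2\big)$ | $\xi/2$ |
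| $\gamma_1,Q$ | $\frac12$ | $1$ | $v$ | $(0,y)$ | $y-vy$ |
| $\pi_A,\gamma_0$ | $1-v$ | $y$ | $\frac12$ | $(0,1)$ | $y-\frac12$ |
| $\pi_A,\gamma_1$ | $v$ | $1$ | $y$ | $(0,1)$ | $1-y$ |
| $\pi_A,Q$ | $v$ | $1$ | $\frac12$ | $(0,y)$ | $y/2$ |

The cell probabilities of $V=(A,Z,Y)$ are affine in $(\varepsilon,\xi\varepsilon)$ in the first row, and affine in $(v,vy)$ in the others. Thus condition 1 of Lemma 4 holds. Condition 3 holds with $q=1$.

For $\Psi^{\rm all}$, take $\phi=\theta(\gamma_0-\gamma_1)$. Condition 2 then holds in all five rows. For $\bar\pi\Psi$, take $\phi=\pi_A\theta(\gamma_0-\gamma_1)$. Condition 2 then holds in the first three rows. In the last two rows, multiplication by $\pi_A$ removes the dependence of the average on $\xi$, which is why the effect among the exposed is more robust.

Multiplying an estimator of $\Psi$ by $n^{-1}\sum_iA_i$ gives an estimator of $\bar\pi\Psi$, with risk larger by at most $n^{-1/2}$. Along any sequence with $n,d\to\infty$, Lemma 4 therefore shows that the risks in case (c) are eventually at least
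$$C^{-1}\min\Big\{1,\frac d{n\log d}\Big\}-n^{-1/2}.\tag{D.1}$$

Suppose the lower bound in (c) failed. Then the ratio of the risk to the stated rate would tend to zero along some sequence of pairs $(n,d)$. By Section D.1, this forces $\sqrt n\min\{1,d/(n\log d)\}\to\infty$. Hence $n,d\to\infty$, and (D.1) gives a contradiction. $\square$
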